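# SEPARABLE SIMPLEX-STRUCTURED MATRIX FACTORIZATION: NEAR-LINEAR TIME APPROXIMATION OF THE COMBINATORIAL MODEL FOR FIXED FACTORIZATION RANK

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The combinatorial model for separable simplex-structured matrix factorization selects $r$ columns of an $m$-by-$n$ matrix $X$. It minimizes the largest Euclidean distance from a column of $X$ to the convex hull of the selected columns and the origin. The model is very robust to noise but, to our knowledge, only exhaustive search was known to come within a constant factor of its optimum on every input. We give randomized algorithms that need no conditioning assumption and use $\mathcal O(mn\log n)$ operations for fixed $r$ and $\eta>0$. Their approximation ratio is $1+\sqrt2+\eta$ on every matrix, and $2+\eta$ if the rank of $X$ is also fixed. When the $r$ basis vectors may be convex combinations of columns (minimax archetypal analysis), the ratio is $2+\eta$ on every matrix. In the last two cases the constant 2 is optimal under the randomized exponential time hypothesis: any smaller ratio forces the exponent of the running time to grow linearly with $r$, already for nonnegative matrices with five rows. In the same two cases, we obtain the ratio $1+\eta$ at a polylogarithmic extra cost when the optimal error is not smaller than $n^{-\mathcal O(1)}$ times the largest column norm.

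***Index Terms*—** nonnegative matrix factorization, separability, archetypal analysis, approximation algorithms, parameterized complexity

## 1. INTRODUCTION

Let $X\in\mathbb R^{m\times n}$ have columns $x_j$. For a matrix or finite set $Z$, let $\mathcal H(Z)$ be the convex hull of $Z$ and the origin, and let

$$f(Z)=\max_{1\le j\le n}\ \min_{z\in\mathcal H(Z)}\|x_j-z\|,$$

where the norm is Euclidean. Gillis [1] studied the following model for separable simplex-structured matrix factorization (SSMF):

$$f^*=\min_{|\mathcal K|\le r} f(X(:,\mathcal K)). \tag{1}$$

Suppose that $X$ is obtained from a separable matrix $WH$ by moving each column by at most $\epsilon$. Suppose also that the largest column norm of $W$ is one, and that each column of $W$ is at distance at least $\kappa$ from the hull of the others and the origin. Gillis proved that, for $\epsilon<\kappa/4$, any minimizer of (1) recovers the columns of $W$ within $8\epsilon/\kappa+\epsilon$.

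This guarantee presupposes a minimizer, and there are $\binom nr$ candidates. In hyperspectral unmixing $r$ is small while $n$ is in the millions, so one searches heuristically, sometimes within a shortlist of columns [2]. We ask how close to the optimum one can provably get when the exponent of $n$ is not allowed to depend on $r$.

**Problem statement** We make no assumption on $X$. Along with (1), we consider

$$f^\circ=\min_{z_1,\dots,z_r\in\mathcal H(X)} f(z_1,\dots,z_r)\ \le\ f^*. \tag{2}$$

This is the minimax form of archetypal analysis [3], and the continuous form of the hull approximation problem of [4]. A feasible solution has *ratio* $\alpha$ if its error is at most $\alpha$ times the optimum of its model. Two parameters of the input will matter:

$$\rho=\operatorname{rank}(X),\qquad \nu=\log_2(8R/f^*),\quad\text{where } R=\max_j\|x_j\|.$$

The number $\nu\ge3$ is the signal-to-noise ratio in bits. Statements involving $\nu$ assume $f^*>0$.

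**Algorithms** Earlier guarantees are of three kinds.

1. *Recovery under conditioning.* Greedy and convex methods recover $W$ when the noise is small compared with a condition number such as $\kappa$ [5, 6, 7, 8]. These results do not bound the ratio on arbitrary inputs.

2. *Approximation with more than $r$ points.* Blum, Har-Peled and Raichel [4] consider data in the unit ball with optimal error $\epsilon$. They obtain error $\epsilon$ with $\mathcal O(mr\log r)$ columns (following Clarkson [9]), error $(1+\eta)\epsilon$ with $\mathcal O(r\log n/(\eta\epsilon)^2)$ columns, and error $\mathcal O(\epsilon^{1/3})$ with $\mathcal O(r/\epsilon^{2/3})$ columns. Van Buskirk, Raichel and Ruozzi [10] treat cones and prove hardness of the exact problem.

3. *Exact algorithms in the plane.* Selecting the best $r$ data points takes polynomial time in dimension two [11].

**Outline of the paper and contribution** Section 3 gives algorithms that use at most $r$ basis vectors, have a constant ratio, and run in near-linear time for fixed $r$ (Theorems 1 and 2). Section 4 gives lower bounds (Theorems 3 and 4). Together they locate a sharp threshold for model (2), and for model (1) on matrices of fixed rank at least five. Above the ratio 2, near-linear time suffices. Below it, the exponent must grow linearly with $r$, as it does for exhaustive search. See Table 1.

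| model | fixed, besides $r$ and $\eta$ | ratio in $\mathcal O(mn\log n)$ operations | ratios excluded |
|---|---|---|---|
| (1) | nothing | $1+\sqrt2+\eta$ | below $2$ |
| (1) | $\rho$ | $2+\eta$ | below $2$ (for $\rho\ge5$) |
| (1) | $\nu$ | $2+\eta$ | up to $1.12$ (for $\nu\ge7$) |
| (1) | $\rho$ and $\nu$ | $1+\eta$ | |
| (2) | nothing | $2+\eta$ | below $2$ |
| (2) | $\nu$ | $1+\eta$ | |

**Table 1**. Results of this paper. Fixing a parameter means bounding it by a constant. The last column assumes the randomized exponential time hypothesis.

The main difficulty is that $f^*$ can be arbitrarily small compared with $R$. A tiny mixing coefficient can then move a point by much more than $f^*$, so no fixed grid of coefficients is fine enough. We first find a small set $D$ of columns that is almost as good as the optimum. We then show that, for reconstructing $D$, the coefficients only matter at a bounded number of scales, which can be computed from $D$ (Lemma 4). Passing through $D$ makes us pay the optimum twice, and Theorem 3 shows that this is unavoidable.

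The construction of $D$ adapts Clarkson's reweighting method [9]. Guessing which basis vector should correct the current error, as we do in Theorem 2, is an idea from $k$-center clustering [12].

## 2. NOTATION AND DUAL FORMULATION

We assume that one column of $X$ is zero, which changes neither model, and that $n\ge2$ and $0<\eta\le1$. Let $s_Z(\phi)=\max_{z\in\mathcal H(Z)}\phi^Tz$. By the separation theorem,

$$\delta(Y,Z):=\max_{y\in Y}\min_{z\in\mathcal H(Z)}\|y-z\|=\max_{\|\phi\|\le1}\big(s_Y(\phi)-s_Z(\phi)\big). \tag{3}$$

If this value is positive, the normalized residual of a farthest point of $Y$ is a maximizer $\phi$. We have $f(Z)=\delta(X,Z)$, and (3) gives

$$f(Z)\le f(D)+\delta(D,Z)\quad\text{for every } D. \tag{4}$$

Running times count arithmetic operations, comparisons and square roots. A projection onto a polytope or a cone with $N$ generators costs $2^{\mathcal O(N)}m$ operations, by enumerating supports. For rational $X$, the square roots only serve to normalize vectors and to set scales, and rational approximations suffice after a change of constants. All candidate basis vectors are combinations of columns with short rational coefficients. The bit complexity therefore has the same form, with an additional factor polynomial in the length of the input.

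## 3. APPROXIMATION OF MODELS (1) AND (2)

**A small set of columns** The first lemma says that a random sample meets every heavy halfspace, up to a margin. The sample size does not depend on $m$ or $R$.

**Lemma 1.** *Suppose that all columns of $X$ are within $\epsilon>0$ of a subspace of dimension at most $r$. Let $D$ consist of $N$ independent samples from a distribution $\mu$ on the columns, and let $0<\alpha\le1$. With probability at least $1/2$, every unit vector $\phi$ satisfies*

$$\mu\{x:\phi^Tx\ge s_D(\phi)+\alpha\epsilon\}\le \frac{C_0}{\alpha}\sqrt{r/N},$$

*where $C_0$ is an absolute constant.*

*Proof.* The Rademacher complexity of a class of functions $F$ is $\mathcal R=\mathbb E\sup_F\frac1N\sum_{d\in D}\pm F(d)$, with independent uniform signs. We use four standard facts [13].

- The expected supremum of $\mathbb E_\mu F$ minus the sample mean of $F$ is at most $2\mathcal R$.
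- Composition with a $c$-Lipschitz function multiplies $\mathcal R$ by at most $c$.
- Indicators of halfspaces of $\mathbb R^r$ have $\mathcal R=\mathcal O(\sqrt{r/N})$.
- Linear functions of unit norm on a Euclidean ball of radius $\epsilon$ have $\mathcal R\le\epsilon/\sqrt N$.

Write $x=x'+x''$, with $x'$ in the subspace and $\|x''\|\le\epsilon$. Let $\psi(t)=\min(1,\max(0,t/(\alpha\epsilon)))$, and consider the functions

$$F_{\phi,t}(x)=\psi\big((\phi^Tx'-t)+\phi^Tx''\big),\qquad \|\phi\|=1,\ t\in\mathbb R.$$

Their values do not change if $\phi^Tx'-t$ is clipped to $[-\epsilon,2\epsilon]$. The clipped value equals

$$-\epsilon+\int_{-\epsilon}^{2\epsilon}\mathbf 1[\phi^Tx'-t\ge s]\,ds.$$

Hence this class has $\mathcal R=\mathcal O(\alpha^{-1}\sqrt{r/N})$. For $t=s_D(\phi)$, the function $F_{\phi,t}$ vanishes on $D$ and equals one on the set in the statement. Markov's inequality concludes the proof. □

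The second lemma reaches almost the optimal error with a number of columns that is independent of $m$, $n$ and the noise level.

**Lemma 2.** *With probability at least $0.9$, one can find a set $D$ of $N=\mathcal O(r^3/\eta^4)$ columns with $f(D)\le(1+\eta)f^\circ$. This takes $\mathcal O(r\eta^{-1}n\log n)$ projections onto hulls of $N$ columns.*

*Proof.* Choose $N$ so that the bound of Lemma 1 with $\alpha=\eta/4$ is at most $\eta/(12r)$. Let $t_0=\lceil6r\eta^{-1}\log_2n\rceil$. Start with weights $\omega_j=1$ and repeat the following $8t_0$ times.

1. Draw $N$ columns $D$ independently, with probabilities proportional to $\omega$. Stop if $f(D)=0$.
2. Compute a unit vector $\phi$ with $s_X(\phi)-s_D(\phi)=f(D)$.
3. Let $S=\{j:\phi^Tx_j\ge s_D(\phi)+\frac\eta4f(D)\}$. If $S$ carries at most a fraction $\eta/(12r)$ of the total weight, double the weights in $S$.

Return the best $D$.

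Fix $\epsilon>f^\circ$ and an optimal solution $z_k=\sum_j\beta_{jk}x_j$ of (2), where each $\beta_{\cdot k}$ is a probability vector. Lemma 1 applies to the span of the $z_k$. Its event has conditional probability at least $1/2$ in each round. By comparison with a binomial variable and Chebyshev's inequality, it occurs in more than $t_0$ rounds with probability at least $0.9$, unless we stop early.

Suppose that this happens and that $f(D)>(1+\eta)\epsilon$ in every round. Then there are $t>t_0$ doublings. At each of them $s_Z(\phi)\ge s_X(\phi)-\epsilon>0$, so some $k$ has $s_X(\phi)-\phi^Tz_k\le\epsilon$. Every $j\notin S$ satisfies

$$s_X(\phi)-\phi^Tx_j\ge(1-\eta/4)f(D)\ge(1+\eta/2)\epsilon.$$

Therefore $\sum_{j\in S}\beta_{jk}\ge1-(1+\eta/2)^{-1}\ge\eta/3$. Each doubling multiplies the total weight by at most $1+\eta/(12r)$, so at the end

$$\frac{t\eta}3\le\sum_{k,j}\beta_{jk}\log_2\omega_j\le r\log_2\sum_j\omega_j\le r\log_2n+\frac{t\eta}6.$$

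This gives $t\le t_0$, a contradiction. The algorithm does not use $\epsilon$, so we may let $\epsilon$ decrease to $f^\circ$. □

From now on we fix $D=(d_1,\dots,d_N)$ with $f(D)\le(1+\eta)f^\circ$, and set $d_0=0$. Projection onto $\mathcal H(D)$ writes each column as

$$x=\sum_{l=0}^Nh_l(x)\,d_l+e(x),\qquad \|e(x)\|\le f(D),$$

where $h(x)$ is a probability vector. A point $z\in\mathcal H(X)$ will always come with a representation as a convex combination of columns. We define $h(z)$ and $e(z)$ by the same combination. With

$$\gamma_l(\phi)=s_D(\phi)-\phi^Td_l\ge0,$$

we obtain

$$s_D(\phi)-\phi^Tz=\sum_{l=0}^N\gamma_l(\phi)h_l(z)-\phi^Te(z). \tag{5}$$

The third lemma estimates the order of magnitude of both optima.

**Lemma 3.** *Let $\sigma=f(D)+\min\{\delta(D,C):C\subseteq D,\ |C|\le r\}$. Then $f^*\le\sigma\le(3N+5)f^\circ$.*

*Proof.* The first inequality follows from (4). For the second, let $z_1,\dots,z_r$ be optimal for (2). Choose $l_k$ with $h_{l_k}(z_k)\ge1/(N+1)$, and let $C$ consist of the nonzero points $d_{l_k}$. For $\|\phi\|\le1$, either $s_D(\phi)\le f^\circ$, or $s_D(\phi)-\phi^Tz_k\le f^\circ$ for some $k$. In the latter case (5) gives

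$$\gamma_{l_k}(\phi)\le(N+1)(f^\circ+f(D)).$$

Since $f(D)\le2f^\circ$, we get $\delta(D,C)\le3(N+1)f^\circ$. □

We compute $\sigma$ by enumeration. If $\sigma=0$, both models are solved exactly. Otherwise we rescale $X$ so that $\sigma=1$, and set

$$\tau=\frac{\eta}{3N+5},\qquad L=\frac{8(r+1)}\tau,\qquad G=5\sqrt{N+1}.$$

Then $f(D)\le1$, $f^*\le1$ and $\tau\le\eta f^\circ$. The numbers $N$, $1/\tau$, $L$ and $G$ are polynomial in $r/\eta$. For $\|\phi\|\le1$ and $z\in\mathcal H(X)$, identity (5) gives

$$t_\phi(z):=1+s_D(\phi)-\phi^Tz\ \ge\ \sum_l\gamma_l(\phi)h_l(z)\ \ge\ 0. \tag{6}$$

**A small set of scales** For $0\le i,l\le N$, define

$$\lambda_{il}=\max\{\gamma_l(\phi):\|\phi\|\le1,\ \gamma_i(\phi)=0\}.$$

The condition $\gamma_i(\phi)=0$ describes the normal cone of $\mathcal H(D)$ at $d_i$, and on this cone $\gamma_l(\phi)=\phi^T(d_i-d_l)$. So $\lambda_{il}$ is the distance from $d_i-d_l$ to the cone generated by $d_0-d_i,\dots,d_N-d_i$. We work in one of two settings, each with a target set $Y$ and a set of scales $\Sigma$.

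- *Coarse setting:* $Y=D$ and $\Sigma=\{\max(1,\lambda_{il}):0\le i,l\le N\}$, so that $|\Sigma|\le(N+1)^2$.
- *Fine setting:* $Y=X$ and $\Sigma=\{1,2,4,\dots,2^{\lceil\log_2 2R\rceil}\}$, with $R$ measured after rescaling. Since $f^*\le\sigma=1\le2R$, we have $|\Sigma|\le\nu$.

The next lemma is the key step.

**Lemma 4.** *Let $z_1,\dots,z_r\in\mathcal H(X)$ have error $\epsilon=f(Z)\le1$. In either setting there are vectors $u_1,\dots,u_r\in\Sigma^{N+1}$ with the following properties.*

*(i) $u_k(l)\,h_l(z_k)\le L$ for all $k$ and $l$.*

*(ii) If $\|\phi\|\le1$ and $s_Y(\phi)>\epsilon+\tau$, then some $k$ satisfies both $s_Y(\phi)-\phi^Tz_k\le\epsilon+\tau$ and $\gamma_l(\phi)\le4u_k(l)$ for all $l$.*

*Proof.* In the fine setting, let $u_k(l)$ be the largest $u\in\Sigma$ with $u\,h_l(z_k)\le1$. This gives (i). For (ii), some $k$ has $s_X(\phi)-\phi^Tz_k\le\epsilon$. Then $t_\phi(z_k)\le2$, so $\gamma_l(\phi)h_l(z_k)\le2$ by (6). If $u_k(l)$ is the largest element of $\Sigma$, then $u_k(l)\ge2R\ge\gamma_l(\phi)$. Otherwise $2u_k(l)h_l(z_k)>1$, and hence $\gamma_l(\phi)\le4u_k(l)$.

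In the coarse setting, let $z_0=0$. For each $0\le i\le N$, choose a probability vector $p_i$ on $\{0,\dots,r\}$ with

$$\Big\|d_i-\sum_kp_i(k)z_k\Big\|\le\epsilon.$$

Say that $k$ *serves* $i$ if $p_i(k)\ge2/L$. The indices that serve $i$ have total weight at least $1-\tau/4$. Let $u_k(l)$ be the maximum of $1$ and the numbers $\lambda_{il}$, over all $i$ served by $k$. It belongs to $\Sigma$, which contains $1$ because $\lambda_{ii}=0$.

If $\|\phi\|\le1$ and $\gamma_i(\phi)=0$, then $s_D(\phi)=\phi^Td_i$, so

$$\sum_kp_i(k)\,t_\phi(z_k)\le1+\epsilon\le2. \tag{7}$$

All terms are nonnegative. If $k$ serves $i$, then (6) and (7) give $\gamma_l(\phi)h_l(z_k)\le L$. Maximizing over $\phi$ gives $\lambda_{il}h_l(z_k)\le L$, which proves (i).

For (ii), choose $i$ with $\gamma_i(\phi)=0$. By (7), some $k$ that serves $i$ has

$$t_\phi(z_k)\le\frac{1+\epsilon}{1-\tau/4}\le1+\epsilon+\tau.$$

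Thus $s_D(\phi)-\phi^Tz_k\le\epsilon+\tau$, and $k\ne0$ because $s_D(\phi)>\epsilon+\tau$. Finally, $\gamma_l(\phi)\le\lambda_{il}\le u_k(l)$ for all $l$. □

For $u\in\Sigma^{N+1}$, define the following vectors of $\mathbb R^{N+1}\times\mathbb R^m$:

$$\xi_u(z)=\big((u(l)h_l(z))_l,\ e(z)\big),\qquad v_u(\phi)=\big((\gamma_l(\phi)/u(l))_l,\ -\phi\big).$$

By (5),

$$\phi^T(z-w)=\langle v_u(\phi),\ \xi_u(w)-\xi_u(z)\rangle. \tag{8}$$

Property (i) bounds $\xi_{u_k}(z_k)$, and the index $k$ in (ii) satisfies $\|v_{u_k}(\phi)\|\le G$. Once the vectors $u_k$ are guessed, the relevant points and directions thus have norms polynomial in $r/\eta$, however badly $X$ is conditioned.

**Selecting columns** We can now build a shortlist of columns that provably contains a good solution.

**Theorem 1.** *For every matrix $X$, a randomized algorithm finds, with probability at least $0.9$, a solution of* (1) *with the following ratio, using $T\cdot mn\log n$ operations:*

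*(a) ratio $1+\sqrt2+\eta$, with $T=2^{\mathrm{poly}(r/\eta)}$;*

*(b) ratio $2+\eta$, with $T=2^{\mathrm{poly}(r\rho/\eta)}$;*

*(c) ratio $2+\eta$, with $T=\nu^{\mathrm{poly}(r/\eta)}$;*

*(d) ratio $1+\eta$, with $T=\nu^{\mathrm{poly}(r\rho/\eta)}$.*

*Proof.* We prove these ratios with $4\eta$ in place of $\eta$, which suffices.

Fix a setting and a subspace $V$, with orthogonal projector $\Pi$, and let $M=N+1+\dim V$. For each $u\in\Sigma^{N+1}$, consider the columns $x$ with $u(l)h_l(x)\le L$ for all $l$. Place the vectors $((u(l)h_l(x))_l,\Pi e(x))$ in a grid of cubes of diameter $\tau/G$, and keep one column from each occupied cube. The resulting shortlist has at most

$$|\Sigma|^{N+1}\big(2+2LG\sqrt M/\tau\big)^M$$

columns. We evaluate $f$ on all its subsets of size at most $r$ and return the best.

Let $z_1,\dots,z_r$ be optimal columns, let $\epsilon=f^*$, and take $u_1,\dots,u_r$ from Lemma 4. By (i), the column $z_k$ lies in a cube of the grid for $u_k$. Let $c_k$ be the column kept from that cube, and let $C=(c_1,\dots,c_r)$. For $\phi\in V$ and $k$ as in (ii), identity (8) gives $\phi^T(z_k-c_k)\le\tau$. Since $s_C\ge0$, it follows that

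$$s_Y(\phi)-s_C(\phi)\le\epsilon+2\tau\le(1+2\eta)\epsilon\quad\text{for all }\phi\in V,\ \|\phi\|\le1. \tag{9}$$

For (b) and (d), let $V$ be the column space of $X$. Then (9) says that $\delta(Y,C)\le(1+2\eta)\epsilon$. In the fine setting this is (d). In the coarse setting, (4) gives $f(C)\le(2+3\eta)\epsilon$, which is (b).

For (a), use the coarse setting with $V=\operatorname{span}(D)$. By (9), $\delta(D,\Pi C)\le(1+2\eta)\epsilon$. Every point of $\mathcal H(C)$ is within $f(D)$ of $V$, so Pythagoras' theorem gives $\delta(D,C)\le\sqrt2(1+2\eta)\epsilon$. By (4), $f(C)\le(1+\sqrt2+4\eta)\epsilon$.

For (c), use the fine setting and start with $V=\{0\}$. For every subset $C$ that is tried, compute a unit vector $\phi$ with $s_X(\phi)-s_C(\phi)=f(C)$, and repeat the procedure with $V+\operatorname{span}(\phi)$. Continue for $\lceil r/\tau^2\rceil$ levels and return the best subset seen.

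Follow the branch that picks $C=(c_1,\dots,c_r)$ at each level. Along it, the vectors $\phi'=\phi-\Pi\phi$ are pairwise orthogonal and have norm at most one. Since $\|e(z_k)\|\le1$, Bessel's inequality shows that at some level $|\phi'^Te(z_k)|\le\tau$ for all $k$. At this level, either $f(C)\le s_X(\phi)\le\epsilon+\tau$, or the index $k$ from (ii) satisfies, by (8),

$$\phi^T(z_k-c_k)\le\tau+\phi'^T\big(e(z_k)-e(c_k)\big)\le2\tau+f(D).$$

In both cases $f(C)\le\epsilon+3\tau+f(D)\le(2+4\eta)\epsilon$.

The running times follow from the size of the shortlist, the depth of the recursion and Lemma 2. □

**Remark 1** (Robustness). Consider the noisy separable inputs described in Section 1. Lemmas 1 and 2 of [1] state that $f^*\le2\epsilon$, and that every $\mathcal K$ of size $r$ has error at least $(1-a)\kappa-2\epsilon$, where $a=\min_k\max_{j\in\mathcal K}H(k,j)$. Theorem 1(a) with ratio $5/2$ therefore gives $1-a\le7\epsilon/\kappa$. Each column of $W$ is then recovered within $2(1-a)+\epsilon\le14\epsilon/\kappa+\epsilon$. For fixed $r$, the robustness of exhaustive search is thus available in near-linear time, up to a constant and without knowledge of $\epsilon$ or $\kappa$.

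**Selecting convex combinations** In model (2), convexity lets us replace the grid by an iteration whose length does not depend on the dimension.

**Theorem 2.** *For every matrix $X$, a randomized algorithm finds, with probability at least $0.9$, a solution of* (2) *with*

*(a) ratio $2+\eta$, in $2^{\mathrm{poly}(r/\eta)}\,mn\log n$ operations;*

*(b) ratio $1+\eta$, in $\nu^{\mathrm{poly}(r/\eta)}\,mn\log n$ operations.*

*Proof.* Use the coarse setting for (a) and the fine setting for (b). Set

$$B=1+\frac{8(N+1)L}{\tau},\qquad \zeta=\frac{\tau^2}{10BG^2}.$$

For $u\in\Sigma^{N+1}$, let $J_u$ be the set of columns $x$ with $\sum_lu(l)h_l(x)\le B-1$. Let $Q_u$ be the convex hull of $\xi_u(J_u)$. It lies in the ball of radius $B$.

The algorithm tries every $(u_1,\dots,u_r)$ for which all $J_{u_k}$ are nonempty. It starts from arbitrary points $w_k\in J_{u_k}$ and explores the following tree to depth $\lceil8rB^2G^2/\tau^2\rceil+1$. A node $W=(w_1,\dots,w_r)$ with $\delta(Y,W)=0$ is a leaf. At any other node, compute a unit maximizer $\phi$ in (3) for $\delta(Y,W)$. For each $k$ with $\|v_{u_k}(\phi)\|\le G$, create a child in which only $w_k$ changes. The new $w_k$ is a convex combination of $J_{u_k}$ whose image under $\xi_{u_k}$ is within $\zeta$ of the projection of

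$$\xi_{u_k}(w_k)-\frac{\tau}{G^2}\,v_{u_k}(\phi) \tag{10}$$

onto $Q_{u_k}$. The output is the node with the smallest value of $f$.

We compute the approximate projection by the Frank–Wolfe method with step sizes $2/(t+2)$. After $t$ iterations, the squared distance to the point (10) exceeds its minimum by at most $16B^2/(t+2)$ [14]. This excess bounds the squared distance to the exact projection. So $\lceil16B^2/\zeta^2\rceil$ iterations suffice, each with $\mathcal O((m+N)n)$ operations. This gives the stated running times.

For the analysis, let $Z$ be optimal for (2), let $\epsilon=f^\circ$, and consider the vectors $u_k$ of Lemma 4. By (i) and Markov's inequality, the columns outside $J_{u_k}$ have total weight at most $\tau/8$ in $z_k$. Remove them and renormalize to obtain $z_k'$. As $t_\phi$ is affine and nonnegative on the columns,

$$t_\phi(z'_k)\le t_\phi(z_k)/(1-\tau/8).$$

For $\phi$ and $k$ as in (ii) we have $t_\phi(z_k)\le3$, and therefore

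$$s_Y(\phi)-\phi^Tz'_k\le\epsilon+2\tau. \tag{11}$$

Consider the potential $\Phi=\sum_k\|\xi_{u_k}(w_k)-\xi_{u_k}(z'_k)\|^2$, which is at most $4rB^2$. Suppose that a node has $\delta(Y,W)>\epsilon+3\tau$. Then (ii) applies to its vector $\phi$ and provides an index $k$ with $\|v_{u_k}(\phi)\|\le G$. By (8) and (11),

$$\langle v_{u_k}(\phi),\ \xi_{u_k}(w_k)-\xi_{u_k}(z'_k)\rangle=\phi^T(z'_k-w_k)>\tau.$$

The step (10) thus lowers the $k$th term of $\Phi$ by at least $\tau^2/G^2$. Exact projection does not increase this term, because $\xi_{u_k}(z'_k)\in Q_{u_k}$. The error in the projection adds at most $4B\zeta+\zeta^2\le\tau^2/(2G^2)$.

Some child therefore lowers $\Phi$ by at least $\tau^2/(2G^2)$. This cannot continue to the full depth of the tree, so some node has

$$\delta(Y,W)\le\epsilon+3\tau\le(1+3\eta)\epsilon.$$

In the fine setting this bounds $f(W)$. In the coarse setting, (4) gives $f(W)\le(2+4\eta)\epsilon$. Replacing $\eta$ by $\eta/4$ finishes the proof. □

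If $f^*\ge R/n^{\mathcal O(1)}$, then $\nu=\mathcal O(\log n)$. Theorem 2(b) is then an approximation scheme with $mn(\log n)^{\mathrm{poly}(r/\eta)}$ operations. The same holds for Theorem 1(d) when $\rho$ is fixed.

## 4. OPTIMALITY OF THE BOUNDS

The randomized exponential time hypothesis (ETH) states that, for some $c>0$, no randomized algorithm solves 3-SAT on $s$ variables in time $2^{cs}$. We use two of its consequences. For no computable function $F$ can either of the following problems be decided in time $F(k)n^{o(k)}$ on instances of size $n$.

- *Rectangle cover* [15]. Given points and axis-parallel rectangles in the plane, do $k$ of the rectangles cover all the points?
- *Multicolored clique* [16]. Given a graph whose vertices are split into $k$ classes, is there a clique with one vertex in each class?

Below, $|X|$ is the bit length of $X$, and $\mathbf 1_l$ is the $l$th unit vector.

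**The ratio two** The next theorem shows that Theorems 1(b) and 2(a) are tight.

**Theorem 3.** *Assume randomized ETH and fix $0<\eta\le1$. No algorithm with running time $F(r)|X|^{o(r)}$ achieves the ratio $2-\eta$ for* (1) *or for* (2)*, even on nonnegative matrices with five rows.*

*Proof.* Take an instance of rectangle cover in which every point lies in some rectangle. We first rewrite it as a covering problem for orthants; see [17] for such problems. Represent the rectangle $[p,p']\times[q,q']$ by $a=(p,-p',q,-q')$, and the point $(p,q)$ by $b=(p,-p,q,-q)$. Then $a$ covers $b$ if and only if $a\le b$ entrywise. Let $n$ be the number of rectangles and points plus four. Replacing coordinates by their ranks, we may assume that they lie in $\{1,\dots,n\}$.

Let $\Lambda=\lceil100n/\eta\rceil$ and $r=k+4$. The columns of $X$ are

$$y_l=\Lambda^{n+1}\mathbf 1_l\ \ (1\le l\le4),\qquad x_a=(\Lambda^{a_1},\dots,\Lambda^{a_4},1),\qquad x_b=(\Lambda^{b_1},\dots,\Lambda^{b_4},2),$$

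for all rectangles $a$ and points $b$.

Suppose that $k$ rectangles cover all the points. Select their columns and the four $y_l$. Every $x_a$ is within distance one of $\mathcal H(y_1,\dots,y_4)$. If a selected rectangle $a$ covers $b$, we can match the first four coordinates of $x_b$ by adding to $(1-4/\Lambda)x_a$ the vectors $y_l$ with coefficients in $[0,1/\Lambda]$. Hence

$$f^\circ\le f^*\le1+4/\Lambda\le1+0.04\eta.$$

Suppose now that there is no cover, and let $Z$ consist of $r$ points of $\mathcal H(X)$ with $f(Z)<2$. For each $l\le4$, some point of $Z$ has $l$th coordinate larger than $\Lambda^{n+1}/2$. These four points are distinct, since the first four coordinates sum to at most $\Lambda^{n+1}$ on $\mathcal H(X)$.

Write each of the other $k$ points $z$ as a combination of columns. Among its rectangle and point columns, let $x_c$ have the largest coefficient $\beta$, so that $z_5\le2n\beta$. Assign to $z$ a rectangle $a\le c$, namely $c$ itself or a rectangle that covers $c$. Some point $b$ is covered by none of the assigned rectangles. Define

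$$\psi(z)=z_5-\frac{2n}\Lambda\sum_{l=1}^4\Lambda^{-b_l}z_l.$$

For the first four points of $Z$, the subtracted term is at least $n\ge2\ge z_5$. For each other point, some $l$ has $c_l\ge a_l\ge b_l+1$, so the subtracted term is at least $2n\beta\ge z_5$. Thus $\psi\le0$ on $\mathcal H(Z)$.

On the other hand, $\psi(x_b)=2-8n/\Lambda$ and $\|\psi\|\le1+8n/\Lambda$. It follows that

$$f^*\ge f^\circ\ge\frac{2-8n/\Lambda}{1+8n/\Lambda}\ge2-0.24\eta>(2-\eta)(1+0.04\eta).$$

A solution with ratio $2-\eta$ for either model distinguishes the two cases, and $|X|$ is polynomial in $n$. □

Since $\nu$ is at most polynomial in $|X|$ when $f^*>0$, the exponent of $\nu$ in Theorems 1(d) and 2(b) cannot be made $o(r)$.

**Remark 2** (Frobenius norm). The maximum over columns in (1) is essential. Let $g(\mathcal K)$ be the square root of the sum of the squared column errors. In the construction above, lower the last coordinate of each $x_b$ to one, repeat each $x_b$ a number $Q=n^c$ of times, and take $\Lambda=100nQ$.

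A cover gives $g^2\le n+16nQ/\Lambda^2\le2n$. Without a cover, either some $y_l$ is not selected and $g\ge\Lambda$, or the same $\psi$ shows that some $x_b$ has error at least $1/2$. In both cases $g^2\ge Q/4$. The matrix has $n'\le nQ$ columns and $c$ is an arbitrary constant. Under randomized ETH, no ratio $(n')^{1/2-\theta}$ with fixed $\theta>0$ is therefore achievable for $g$ in time $F(r)|X|^{o(r)}$.

**Unbounded rank** The last theorem shows that $\rho$ cannot be dropped from Theorem 1(d). In view of Theorem 2(b), it also separates the two models.

**Theorem 4.** *Assume randomized ETH. No algorithm with running time $F(r)|X|^{o(r)}$ achieves the ratio $1.12$ for* (1)*, even on matrices with $\nu\le7$.*

*Proof.* Take a graph on a vertex set $U$ with $r$ classes, each with at least two vertices. The columns of $X$ lie in $\mathbb R^r\times\mathbb R^U$. A vertex $v$ of class $k$ gives the column $(20\cdot\mathbf 1_k,\ 2\cdot\mathbf 1_v)$. Two nonadjacent vertices $v,v'$ of different classes $k,l$ give the column

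$$\big(10(\mathbf 1_k+\mathbf 1_l),\ -2(\mathbf 1_v+\mathbf 1_{v'})\big).$$

A solution with error below $10$ selects exactly one vertex column from each class. Any other vertex column then has error at least $2$. So $f^*\ge2$, and $R=\sqrt{404}$ gives $\nu\le7$.

Suppose that the selected vertices form a clique. Every vertex column has error at most $\sqrt8$. Approximate the column of a pair $v,v'$ by the midpoint of the selected columns of classes $k$ and $l$. At most one of $v,v'$ is selected, so the squared error is at most $9+4+1=14$.

Suppose instead that two selected vertices $v,v'$, of classes $k,l$, are nonadjacent. The vector

$$\big(\tfrac1{10}(\mathbf 1_k+\mathbf 1_l),\ -(\mathbf 1_v+\mathbf 1_{v'})\big)$$

is orthogonal to all selected columns and has inner product $6$ with the column of this pair. The error is thus at least $6/\sqrt{2.02}>1.12\sqrt{14}$. A solution with ratio $1.12$ therefore decides multicolored clique. □

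## 5. CONCLUSION

For fixed $r$, the combinatorial model for separable SSMF can be approximated within a constant factor in near-linear time on every matrix, by searching a shortlist whose size depends only on $r$ and the accuracy. Under randomized ETH, the threshold ratio is exactly 2 for minimax archetypal analysis, and for column selection on matrices of fixed rank at least five. In both cases, a polynomially bounded signal-to-noise ratio allows any ratio above one.

Two questions are not settled here. For column selection with unbounded rank, the threshold lies between $2$ and $1+\sqrt2$, and we do not know its value. Also, our running times are exponential in a polynomial of $r/\eta$, so the algorithms are not practical as stated. Reducing this dependence, and testing the scales $\lambda_{il}$ as a way to build shortlists for existing heuristics, are natural next steps.
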